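\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Optimal Bound for Deterministic\\ Estimation of the Number of Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that at most $D$ of $n$ items are defective. Bshouty and Haddad-Zaknoon proved that, for $\Delta\ge 1+\Omega(1)$, a deterministic non-adaptive algorithm can estimate the number of defectives within a factor of $\Delta$ from $O((D/\Delta^2)(\log(n/D)+\log\Delta))$ group tests. We give a proof that consists of one union bound. Each item joins a few random tests, and the algorithm counts the items that lie in no negative test. The proof needs no concentration inequality, no search over scales and no case analysis.

The same proof applies to every $\Delta>1$ and removes the term $\log\Delta$: it gives $O((D/(\Delta^2-1))\log(2n/D))$ tests when $D\ge\Delta^2$. For $\Delta\ge1+\Omega(1)$ and $D>\Delta^2$ this is optimal up to a constant factor, even among adaptive algorithms.
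\end{abstract}

\section{Introduction}

In \emph{group testing} there are $n$ items, of which an unknown subset $I$ is \emph{defective}. A \emph{test} is a set of items, and its answer tells whether that set contains a defective. Dorfman~\cite{Dor} introduced the model for screening blood samples, where one wants to identify $I$. In other applications, such as measuring how common a virus is in an insect population~\cite{Tho}, an estimate of $d=|I|$ is all that is wanted.

An algorithm is \emph{non-adaptive} if it fixes all its tests in advance, and \emph{adaptive} if it may choose them in the light of earlier answers. Randomized algorithms can estimate $d$ within a constant factor from very few tests. Adaptively, $O(\log\log d)$ tests suffice in expectation~\cite{FJOPS}. Non-adaptively, $\Theta(\log n)$ tests are necessary and sufficient~\cite{BCHHO,DS}.

Our subject is the deterministic problem. The algorithm receives a bound $D\ge d$ and a factor $\Delta>1$, and must always output $\hat d$ with $d/\Delta\le\hat d\le\Delta d$. For non-adaptive algorithms, Agarwal, Flodin and Mazumdar~\cite{AFM} proved the lower bound $\Omega((D/\Delta^2)\log(n/D))$ and the upper bound $O((\log D/\log\Delta)D\log n)$. Bshouty and Haddad-Zaknoon~\cite[Theorem~2]{BH} improved the upper bound to
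\begin{equation}\label{old}
O\left(\frac{D}{\Delta^2}\left(\log\frac nD+\log\Delta\right)\right),
\end{equation}
under the standing assumptions $\Delta\ge1+\Omega(1)$ and $D\ge\Delta^2$ of their Section~2. They also extended the lower bound to adaptive algorithms and gave polynomial time algorithms.

Their proof of~(\ref{old}) has two stages. The first builds random tests that separate $d<\ell/\Delta^2$ from $d>\ell/\Delta$ for a given $\ell$. It takes three Chernoff estimates, each followed by a union bound, and treats $\Delta\le2$ and $\Delta>2$ separately. The second stage uses one such family for each scale $\ell=D/\Delta^i$, finds the scale at which the verdict changes, and sums the costs.

We replace both stages by one family of tests and one formula:
\[
\hat d=\frac{\min(|C|,D)}{\Delta},\qquad\text{where $C$ is the set of items that lie in no negative test.}
\]
Since $C$ contains every defective, this estimate is never too small, whatever the tests are. It is too large only if many good items have \emph{all} their tests positive. When the items draw their tests independently, the probability of this is a plain product, and one union bound handles all values of $d$ together. The whole argument is in Section~\ref{upper}.

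The resulting bound has no $\log\Delta$ term, so it closes the additive gap left in~\cite{BH}. For example, when $D=n/2$ and $\Delta=n^{1/4}$, it gives $O(\sqrt n)$ tests where~(\ref{old}) gives $O(\sqrt n\log n)$. Sections~\ref{lower} and~\ref{adaptive} are supplements. They make small changes to arguments of~\cite{AFM,BH} to obtain a matching lower bound and a matching polynomial time adaptive algorithm. Table~\ref{results} compares the bounds. Like the proof of~(\ref{old}), our proof is non-constructive, and we do not revisit the explicit non-adaptive algorithms of~\cite{BH}, which use more tests.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Bound & Algorithm & Number of tests & Explicit & Reference\\
\hline\hline
Lower & Non-adaptive & $\frac{D}{\Delta^2}\log\frac nD$ & -- & \cite{AFM}\\
Lower & Adaptive & $\frac{D}{\Delta^2}\log\frac nD$ & -- & \cite{BH}\\
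Lower & Adaptive & $\frac{D}{\Delta^2}\log\frac{2n}D$ & -- & Theorem~\ref{lowthm}\\
\hline\hline
Upper & Non-adaptive & $\frac{\log D}{\log\Delta}D\log n$ & No & \cite{AFM}\\
Upper & Non-adaptive & $\frac{D}{\Delta^2}(\log\frac nD+\log\Delta)$ & No & \cite{BH}\\
Upper & Non-adaptive & $\frac{D}{\Delta^2}\log\frac{2n}D$ & No & Theorem~\ref{main}\\
\hline
Upper & Adaptive & $\frac{D}{\Delta^2}(\log\frac nD+\log\Delta)$ & Yes & \cite{BH}\\
Upper & Adaptive & $\frac{D}{\Delta^2}\log\frac{2n}D$ & Yes & Theorem~\ref{adthm}\\
\hline
\end{tabular}
\caption{Deterministic bounds, up to constant factors, for $\Delta\ge1+\Omega(1)$ and $D>\Delta^2$.}
\label{results}
\end{table}

The ingredients of the proof are known. The random tests form a Bloom filter~\cite{Blo}, which is studied in group testing as the near-constant tests-per-item design~\cite{JAS}. Discarding the items of negative tests is the classical decoder for superimposed codes~\cite{KS}, now called COMP. The quantity $\min(|C|,D)$ is the largest value of $d$ consistent with the answers, and the generic decoder of~\cite{AFM} combines that value with the smallest one. The condenser construction in~\cite[Section~6.2]{BH}, which follows Cheraghchi~\cite{Che}, compares $|C|$ with a threshold at each scale.

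The closest earlier argument is the union bound for list-disjunct matrices and selectors~\cite{DGV,NPR,NR}, which bounds $|C|$ for one prescribed bound on $d$. Using such a matrix at each scale would replace the first stage of~\cite{BH} but keep the second. Structures that serve all set sizes at once appear in~\cite{AH,CV,MMP}, and summing over all sizes in one random graph is familiar from existence proofs for expanders. What we add is the observation that, for estimation, a single design of the optimal size serves all values of $d$ and needs only the simplest form of this union bound. Indexing that bound by the size of the surviving set, capped at $D$, is what removes both the cases and the term $\log\Delta$.

\section{Definitions and Preliminaries}

The items are $[n]=\{1,\ldots,n\}$. The defective set $I\subseteq[n]$ has size $d\le D$, where $D$ is an integer with $1\le D\le n$. A test $Q\subseteq[n]$ is \emph{positive} if $Q\cap I\ne\emptyset$ and \emph{negative} otherwise. An algorithm \emph{estimates $d$ within a factor of $\Delta$} if, for every $I$ with $|I|\le D$, its output satisfies $d/\Delta\le\hat d\le\Delta d$.

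Given tests $Q_1,\ldots,Q_m$, define
\[
C(I)=[n]\setminus\bigcup_{i:\,Q_i\cap I=\emptyset}Q_i .
\]
This set can be computed from the answers, and it contains $I$.

Logarithms are to base $2$. The only outside fact used in the main proof is $\binom nj\le(en/j)^j$.

\section{Upper Bound for Non-Adaptive Algorithms}\label{upper}

Our main result is the following.

\begin{theorem}\label{main}
For all $1\le D\le n$ and $\Delta>1$, there is a deterministic non-adaptive algorithm that estimates $d$ within a factor of $\Delta$ using at most
\[
\left\lceil\frac{3D}{\Delta^2-1}\log\frac{18n}{D}\right\rceil
\]
tests.
\end{theorem}

This contains~(\ref{old}). Indeed, $\Delta\ge1+\Omega(1)$ gives $\Delta^2-1=\Omega(\Delta^2)$ and $\log 18=O(\log\Delta)$, and when $D\ge\Delta^2$ the rounding costs at most a factor of $2$.

Set
\[
\gamma=1-\frac1{\Delta^2},\qquad
w=\left\lceil\frac1\gamma\log\frac{18n}{D}\right\rceil,\qquad
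m=\left\lceil\frac{2wD}{\Delta^2}\right\rceil .
\]
The tests come from the next lemma.

\begin{lemma}\label{design}
There are tests $Q_1,\ldots,Q_m$ such that $\min(|C(I)|,D)\le\Delta^2|I|$ for every $I\subseteq[n]$.
\end{lemma}

\begin{proof}
Each item draws $w$ indices from $[m]$ and joins the corresponding tests. All draws are uniform and independent, so repetitions are allowed.

If the inequality fails for $I$, then we can extend $I$ inside $C(I)$ to a set $J$ of size $\min(|C(I)|,D)$. So it is enough to exclude the event $J\subseteq C(I)$ for all pairs $I\subseteq J\subseteq[n]$ with $\Delta^2|I|<|J|\le D$.

Fix such a pair, let $j=|J|$, and condition on the draws of the items in $I$. They make at most $wj/\Delta^2$ tests positive, which is at most a fraction $j/(2D)$ of the $m$ tests. The items in $J\setminus I$ make at least $\gamma jw$ further draws, and $J\subseteq C(I)$ requires each of these to land on a positive test. Since $j\le D$ and $\gamma w\ge\log(18n/D)\ge1$,
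\[
\Pr[J\subseteq C(I)]\le\left(\frac{j}{2D}\right)^{\gamma wj}
\le\left(\frac jD\cdot2^{-\gamma w}\right)^{j}
\le\left(\frac{j}{18n}\right)^{j}.
\]
There are at most $\binom nj2^j\le(6n/j)^j$ pairs with $|J|=j$. Hence the probability that the event occurs for some pair is at most $\sum_{j=1}^D3^{-j}<1/2$.
\end{proof}

Fix tests as in Lemma~\ref{design}. The algorithm is shown in Figure~\ref{alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{27em}
\textbf{Count}$(n,D,\Delta)$\\[2pt]
1) Make the tests $Q_1,\ldots,Q_m$.\\
2) $C\leftarrow$ the set of items that lie in no negative test.\\
3) Output $\hat d=\min(|C|,D)/\Delta$.
\end{minipage}}
\caption{The non-adaptive algorithm.}
\label{alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $I\subseteq C$ and $d\le D$, we have $\hat d\ge d/\Delta$. Lemma~\ref{design} gives $\hat d\le\Delta d$. The bound on $m$ follows from $w\le\frac{3}{2\gamma}\log(18n/D)$ and $\gamma\Delta^2=\Delta^2-1$.
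\end{proof}

Some loss as $\Delta\to1$ is unavoidable. If $\Delta^2<D/(D-1)$, then the tests must distinguish every set of $D-1$ items from each of its supersets of size $D$. They therefore form a $(D-1)$-disjunct matrix, and such a matrix has $\Omega(\min(D^2,n))$ rows by a bound of Bassalygo (see~\cite{DR,NR}). Thus~(\ref{old}) cannot hold uniformly for all $\Delta>1$.

\section{Lower Bound for Adaptive Algorithms}\label{lower}

We now check that Theorem~\ref{main} is optimal for $\Delta\ge1+\Omega(1)$. The counting step below is that of~\cite{AFM,BH}. The last step is a standard certificate argument, which covers the range where $D$ is close to $n$.

\begin{theorem}\label{lowthm}
Let $\Delta>1$ and $\Delta^2<D\le n$. In the worst case, a deterministic adaptive algorithm that estimates $d$ within a factor of $\Delta$ uses at least
\[
\frac{D}{4\Delta^2}\log\frac{2n}{D}
\]
tests.
\end{theorem}

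\begin{proof}
Suppose the algorithm uses at most $t$ tests whenever $d\le D$. Let $k\ge1$ be the largest integer smaller than $D/\Delta^2$, so that $D/\Delta^2\le k+1\le2k$. Since $\Delta k<D/\Delta$, a set of size at most $k$ and a set of size $D$ never produce the same sequence of answers.

Run the algorithm on a set $I$ of size $k$, and let $C$ consist of the items in no negative test of this run. Every set between $I$ and $C$ produces the same answers as $I$, so $|C|<D$. Conversely, every set that produces these answers lies in $C$. Hence at most $\binom Dk$ sets of size $k$ share one sequence of answers. There are at most $2^t$ such sequences, so
\[
t\ge\log\frac{\binom nk}{\binom Dk}\ge k\log\frac nD .
\]

Next, run the algorithm on a set $J$ of size $D$, and pick one item of $J$ from each positive test. The picked items form a set of size at most $t$ that produces the same answers as $J$. Hence $t>k$. Averaging the two bounds gives $t\ge(k/2)\log(2n/D)$.
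\end{proof}

\section{An Optimal Polynomial Time Adaptive Algorithm}\label{adaptive}

The term $\log\Delta$ can also be removed from the halving algorithm of~\cite[Section~5]{BH}. It suffices to stop at sets of size $\Delta^2$ instead of continuing to single items.

\begin{theorem}\label{adthm}
Let $\Delta>1$ and $\Delta^2\le D\le n$. There is a polynomial time deterministic adaptive algorithm that estimates $d$ within a factor of $\Delta$ using $O((D/\Delta^2)\log(2n/D))$ tests.
\end{theorem}

\begin{proof}
Let $k=\lceil D/\Delta^2\rceil$. Partition $[n]$ into $k$ sets of size at most $\lceil n/k\rceil$, test them, and keep the positive ones. While fewer than $k$ sets are kept and one of them has more than $\Delta^2$ items, split each kept set into two parts as evenly as possible, test the parts, and keep the positive parts in its place. Output $\hat d=\Delta s$, where $s$ is the final number of kept sets.

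The kept sets are disjoint and positive, so $s\le d$. They also cover $I$. At the end, either $s\ge k\ge d/\Delta^2$ or every kept set has at most $\Delta^2$ items. In both cases $d\le\Delta^2s$, and so $d/\Delta\le\hat d\le\Delta d$.

After $i$ rounds of splitting, each kept set has at most $\lceil n/(k2^i)\rceil$ items. For $i=\lceil\log(2n/D)\rceil$ this is at most $\lceil\Delta^2/2\rceil\le\Delta^2$, so the loop has ended by then. Each round uses fewer than $2k$ tests, and the total is at most $k+2k\lceil\log(2n/D)\rceil$.
\end{proof}

\end{document}
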